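# ROBUST QUADRATIC AND CONIC-QUADRATIC PROBLEMS WITH UNCERTAINTY SETS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convex quadratic constraint, or a conic-quadratic constraint with sidewise uncertainty, whose data depend affinely on a perturbation lying in an intersection of $K$ concentric ellipsoids. The standard semidefinite approximation of its robust counterpart has level of conservativeness $O(\sqrt{\ln K})$, and this is sharp in general. We prove that the dependence on $K$ disappears when the ellipsoids are coupled along a tree. If the family of ellipsoids has width at most $d$, for instance if its sparsity graph has treewidth less than $d$, then the level is at most $(2d)^{O(d)}$. No assumption is made on the number or conditioning of the ellipsoids, or on the data of the constraint. We also prove the bound $O(\sqrt{d+\ln\ln K})$, which determines the order of the worst-case level whenever $d\ge\ln\ln K$, and the bound $1+(2d+1)\sqrt{\pi/2}$ for ellipsoids coupled along a chain.

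**Key words.** robust optimization, semidefinite relaxation, approximate S-lemma, treewidth, Grothendieck inequality

**AMS subject classifications.** 90C17, 90C22, 46B07

## 1. Introduction

An uncertain convex quadratic constraint is a requirement of the form

$$\|a[x]+A[x]y\|^2\le c[x]+2b[x]^Ty\qquad\forall\, y\in\rho V, \tag{UQC}$$

where $a,A,b,c$ are affine in the decision vector $x$, and $\rho\ge1$ measures the size of the perturbations. Throughout the paper, $V$ is an intersection of $K\ge2$ concentric, possibly degenerate, ellipsoids:

$$V=\{y\in\mathbb R^L:\ y^TQ_ky\le1,\ k=1,\dots,K\},\qquad Q_k\succeq0,\quad \sum_kQ_k\succ0 .$$

We write $\mathcal X_\rho$ for the set of solutions of (UQC). Membership in $\mathcal X_1$ is NP-hard to decide, even when $V$ is a box.

**1.1. The semidefinite counterpart.** Ben-Tal, Nemirovski, and Roos [3] replace (UQC), for $\rho=1$, by the linear matrix inequality (LMI)

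$$\begin{bmatrix}c[x]-\sum_k\lambda_k&b[x]^T&a[x]^T\\ b[x]&\sum_k\lambda_kQ_k&A[x]^T\\ a[x]&A[x]&I\end{bmatrix}\succeq0,\qquad\lambda\ge0. \tag{1.1}$$

The set $\hat{\mathcal R}$ of those $x$ that extend to a solution of (1.1) is contained in $\mathcal X_1$. The *level of conservativeness* of (1.1) is

$$\rho^*=\inf\{\rho\ge1:\ \mathcal X_\rho\subseteq\hat{\mathcal R}\}.$$

The approximate S-lemma of [3] gives $\rho^*\le(2\ln(6\sum_k\operatorname{rank}Q_k))^{1/2}$, later improved to $O(\sqrt{\ln K})$ [2]. For the box, a separate argument in [3] gives $\rho^*\le\pi/2$.

This leaves open which uncertainty sets behave like the box. When $K$ is large, it is often because the model bounds many local quantities: increments and partial sums in time, differences along a network, or aggregates in a hierarchy. We show that the level is independent of $K$ whenever these local bounds interact through a tree with connections of bounded dimension.

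**1.2. Width of a family of ellipsoids.** Let $R_k$ be the range of $Q_k$. For $I\subseteq\{1,\dots,K\}$ put

$$R_I=\sum_{k\in I}R_k,\qquad S(I)=R_I\cap R_{I^c}.$$

Thus $S(I)$ consists of the linear forms in $y$ that are seen both by the ellipsoids in $I$ and by the remaining ones.

DEFINITION 1.1. *A* decomposition *is a rooted binary tree whose leaves are $1,\dots,K$. For a node $v$, let $I_v$ be the set of leaves of the subtree rooted at $v$, and let $S_v=S(I_v)$. The* width *of the decomposition is $\max_v\dim S_v$. The* width *of the family $Q_1,\dots,Q_K$ is the least width of a decomposition. The family has* chain width *at most $d$ if, after a renumbering, $\dim S(\{1,\dots,j\})\le d$ for all $j$.*

This is the branch-width of Robertson and Seymour [16], applied to the subspaces $R_k$. It is invariant under invertible linear changes of the variable $y$. Here are three examples.

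- A box, and more generally a product of ellipsoids, has width $0$.
- Join two coordinates of $y$ by an edge if some $Q_k$ involves both. If this graph has treewidth less than $d$, then the width is at most $d$. To see this, attach each $k$ as a leaf to a bag containing its coordinates, and make the tree binary by duplicating bags. The two sides of each edge then share at most $d$ coordinates.
- Let $s_1=0$ and $s_{t+1}=F_ts_t+G_ty_t$, and impose any number of ellipsoidal bounds on each pair $(s_t,y_t)$. The chain width is at most $\max_t(\dim s_t+\dim y_t)$.

**1.3. Main results.** Let $d\ge1$. Our main result (Theorem 2.2) is that for every family of width at most $d$ and every constraint (UQC),

$$\rho^*\le1+(2d)^{Cd}, \tag{1.2}$$

where $C$ is an absolute constant. The counterpart is still (1.1), and no decomposition has to be known in order to use it.

Two further estimates depend much better on $d$. For width at most $d$ and $K\ge5$ we prove (Theorem 2.3)

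$$\rho^*=O\big(\sqrt{d+\ln\ln K}\big). \tag{1.3}$$

Consequently, when $d\ge\ln\ln K$, the worst-case level has the order $\sqrt{\min\{d,\ln K\}}$. For chain width at most $d$ we prove (Theorem 2.4)

$$\rho^*\le1+(2d+1)\sqrt{\pi/2}. \tag{1.4}$$

For example, arbitrary symmetric bounds on the values, increments, and partial sums of a scalar time series give $\rho^*<10$ for every horizon. The three upper bounds carry over to conic-quadratic constraints with sidewise uncertainty. We do not know whether the right-hand side of (1.2) can be replaced by a polynomial in $d$.

**1.4. Earlier work.** Logarithmic bounds for quadratic maximization over $V$, and their sharpness, go back to Nemirovski, Roos, and Terlaky [12]. For a convex objective and diagonal $Q_k$, Nesterov [13] obtained the constant $\pi/2$. For the box this is the little Grothendieck inequality (see [14]). Convexity cannot be dropped, since for indefinite objectives the gap is logarithmic already on the box [1].

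Treewidth has been used to obtain low-rank semidefinite solutions [11] and to study the complexity of quadratic and polynomial problems [4, 8]. In those works the graph also records the sparsity of the objective. Here the objective $\|A[x]y\|^2$ is arbitrary, and the problem is NP-hard at width $0$.

In the language of Banach spaces, Theorem 2.2 is a little Grothendieck inequality for subspaces of $\ell_\infty$ of bounded width. Such an inequality is automatic for uniformly complemented subspaces, and this is how we prove (1.4). That route is closed for trees: the Lipschitz functions on the diamond graphs, which have treewidth two, do not form uniformly complemented subspaces [9]. The best-known inequality of this kind without complementation is Bourgain's theorem on the disc algebra [6]. Our proof uses convex duality instead of analytic tools. It rests on an extension lemma (Lemma A.5), by which a bounded substitute for a Gaussian vector can be passed through arbitrarily many low-dimensional subspaces without deteriorating.

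**1.5. Organization of the paper.** Section 2 treats quadratic constraints. After a reduction to a rounding problem, it proves the three upper bounds and a lower bound. Section 3 treats conic-quadratic constraints. The supporting lemmas, including the extension lemma, are proved in the appendix.

We denote by $\Pi_S$ the orthogonal projector onto a subspace $S$, by $\|\cdot\|$ the Euclidean or spectral norm, and by $\|\cdot\|_F$ the Frobenius norm. The vector $g$ is standard Gaussian in $\mathbb R^L$, and all random vectors are measurable functions of $g$.

## 2. Uncertain quadratic constraints

**2.1. Reduction to a rounding problem.** For a matrix $A$ with $L$ columns, let

$$\mathrm{OPT}(A)=\max_{y\in V}\|Ay\|^2,$$

$$\mathrm{SDP}(A)=\max_{X\succeq0}\{\operatorname{Tr}A^TAX:\ \operatorname{Tr}Q_kX\le1\ \ \forall k\}=\min_{\lambda\ge0}\Big\{\sum_k\lambda_k:\ \sum_k\lambda_kQ_k\succeq A^TA\Big\}.$$

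Let $\theta$ be the least number such that $\mathrm{SDP}(A)\le\theta^2\,\mathrm{OPT}(A)$ for all $A$.

LEMMA 2.1. *For every constraint* (UQC), $\rho^*\le1+\theta$.

*Proof.* Fix $x\in\mathcal X_{1+\theta}$ and omit it from the notation. With $p=A^Ta-b$ and $r=c-\|a\|^2$, we have

$$q(y):=\|Ay\|^2+2p^Ty\le r\qquad\forall\,y\in(1+\theta)V.$$

By the Schur complement lemma, $x\in\hat{\mathcal R}$ if the optimal value of

$$\min_{\lambda_0,\ \lambda\ge0}\left\{\lambda_0+\sum_{k=1}^K\lambda_k:\ \begin{bmatrix}\lambda_0&-p^T\\-p&\sum_k\lambda_kQ_k-A^TA\end{bmatrix}\succeq0\right\}$$

is attained and is at most $r$. This problem and its dual are strictly feasible. Hence the value is attained, and it equals $\operatorname{Tr}A^TAX+2p^Tm$ for some $X\succeq mm^T$ with $\operatorname{Tr}Q_kX\le1$ for all $k$. In particular, $m\in V$. Choose $y_0\in\theta V$ with $\|Ay_0\|^2\ge\operatorname{Tr}A^TAX$. Both points $m\pm y_0$ lie in $(1+\theta)V$, so

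$$r\ge\tfrac12\big(q(m+y_0)+q(m-y_0)\big)=q(m)+\|Ay_0\|^2\ge2p^Tm+\operatorname{Tr}A^TAX.\qquad\square$$

The positive definite feasible matrices $X$ are dense in the feasible set of $\mathrm{SDP}(A)$. Given such an $X$, replace $Q_k$ by $X^{1/2}Q_kX^{1/2}$ and $A$ by $AX^{1/2}$. This changes neither OPT, nor SDP, nor the widths, and it turns $X$ into $I$. To estimate $\theta$, it therefore suffices to bound $\|A\|_F$ under the normalization

$$\operatorname{Tr}Q_k\le1,\qquad k=1,\dots,K. \tag{2.1}$$

Suppose that for every such normalization there is a random vector $f$ with

$$f\in\vartheta V\ \text{ almost surely},\qquad \mathbb E fg^T=I. \tag{2.2}$$

Then $\mathbb Eff^T-I=\mathbb E(f-g)(f-g)^T\succeq0$. Hence $\|A\|_F^2\le\mathbb E\|Af\|^2\le\vartheta^2\,\mathrm{OPT}(A)$, and so $\theta\le\vartheta$. This use of the linear part of a bounded function of $g$ is due to Rietz [15].

We construct $f$ locally. Given a decomposition, put $J_k=R_k$ for a leaf $k$, and $J_v=S_{v'}+S_{v''}$ for a node $v$ with children $v',v''$. Call vectors $z_v\in J_v$ *compatible* if

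$$\Pi_{S_v}z_v=\Pi_{S_v}z_{\bar v}\qquad\text{whenever $\bar v$ is the parent of $v$}. \tag{2.3}$$

By Lemma A.2, $S_v\subseteq J_v$, and compatible vectors determine a unique $f\in\mathbb R^L$ with $\Pi_{R_k}f=z_k$ for all $k$.

**2.2. Uncertainty of bounded width.**

THEOREM 2.2. *There is an absolute constant $C$ such that every family of width at most $d$, $d\ge1$, satisfies $\theta\le(2d)^{Cd}$. Consequently, the level of conservativeness of* (1.1) *is at most $1+(2d)^{Cd}$.*

*Proof.* Assume (2.1), and fix a decomposition of width at most $d$. Put $n=2d$ and

$$r_i=(i+1)^{-2},\qquad w_i=2^i(i+1)^2,\qquad i=0,1,2,\dots.$$

Given $\gamma>0$, call a random vector $\xi$ in a subspace $S$ *admissible on $S$* if $\xi=\sum_iu_i$ for random vectors $u_i\in S$, and

$$\|u_i\|\le r_i\ \ \forall i,\qquad\sum_iw_i\,\mathbb Eu_iu_i^T\preceq\frac1{8n}I,\qquad\mathbb E\,\xi g^T=\gamma\,\Pi_S. \tag{2.4}$$

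An admissible vector has norm at most $\sum_ir_i<2$. Its projection onto a subspace $S'\subseteq S$ is admissible on $S'$. Lemma A.5 provides the converse for $\gamma=(2n)^{-C_0n}$, with $C_0$ an absolute constant: if $S\subseteq J$ and $\dim J\le n$, then every vector admissible on $S$ is the projection of a vector admissible on $J$.

We use these two operations alternately, moving down from the root. At the root we extend the zero vector from $\{0\}$ to $J_v$. At any other internal node $v$, the vector $\Pi_{S_v}z_{\bar v}$ is admissible on $S_v$, and we extend it to a vector $z_v$ admissible on $J_v$. This is possible because $\dim J_v\le n$.

At a leaf $k$, the dimension of $R_k$ may be large. Let $T$ be the orthogonal complement of $S_k$ in $R_k$, and let $B=(\Pi_TQ_k\Pi_T)^{1/2}$. The range of $B$ is $T$, and $\|B\|_F\le1$. Lemma A.1 gives a random vector $h$ with $\|h\|\le\sqrt{\pi/2}$ and $\mathbb Ehg^T=B$. With $B^+$ denoting the pseudoinverse, put

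$$z_k=\Pi_{S_k}z_{\bar k}+\gamma B^+h .$$

Then $\mathbb Ez_kg^T=\gamma\Pi_{R_k}$ and $\|Q_k^{1/2}z_k\|\le2+\gamma\sqrt{\pi/2}\le3$.

The vectors $z_v$ are compatible. The vector $f$ that they determine lies in $3V$, and $\Pi_{R_k}\mathbb Efg^T=\gamma\Pi_{R_k}$ for all $k$. Since the $R_k$ span $\mathbb R^L$, we get $\mathbb Efg^T=\gamma I$. Thus $f/\gamma$ satisfies (2.2) with $\vartheta=3/\gamma$. $\square$

**2.3. An estimate of the optimal order in the width.**

THEOREM 2.3. *Every family of width at most $d$ satisfies $\theta\le4t$, where*

$$t=\max\Big\{6,\ \sqrt{8d},\ 2\sqrt{\ln(1+7\ln2K)}\Big\}.$$

*Consequently, the level of conservativeness of* (1.1) *is at most $1+4t$.*

*Proof.* Assume (2.1). By Lemma A.3, there is a decomposition of width at most $4d$ with at most $7\ln2K$ internal nodes on each path from the root to a leaf. We use a stopping rule on this tree.

Call an internal node $v$ *bad* if $\|\Pi_{J_v}g\|>2t$, and call a leaf $k$ bad if $\|Q_k^{1/2}g\|>2t$. These norms are $1$-Lipschitz functions of $g$ with mean at most $t$. By Gaussian concentration, each node is bad with probability at most $e^{-t^2/2}$.

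If neither $v$ nor any of its ancestors is bad, put $z_v=\Pi_{J_v}g$. Otherwise put $z_v=\Pi_{S_v}z_{\bar v}$, or $z_v=0$ if $v$ is the root. These vectors are compatible. By induction, $\|z_v\|\le2t$ at the internal nodes and $\|Q_k^{1/2}z_k\|\le2t$ at the leaves. Hence the resulting vector $f$ lies in $2tV$.

We have $Q_k^{1/2}(f-g)=0$ unless the path to $k$ contains a bad node. This event has probability

$$p\le(1+7\ln2K)e^{-t^2/2}\le e^{-t^2/4}.$$

Since $\mathbb E\|Q_k^{1/2}g\|^4\le3$ and $t\ge6$, it follows that

$$\big(\mathbb E\|Q_k^{1/2}(f-g)\|^2\big)^{1/2}\le2t\sqrt p+(3p)^{1/4}\le\tfrac12 .$$

Taking optimal multipliers $\lambda_k$ in $\mathrm{SDP}(A)$, we obtain $\mathbb E\|A(f-g)\|^2\le\frac14\sum_k\lambda_k=\frac14\mathrm{SDP}(A)$. Therefore

$$\|A\|_F=(\mathbb E\|Ag\|^2)^{1/2}\le2t\sqrt{\mathrm{OPT}(A)}+\tfrac12\sqrt{\mathrm{SDP}(A)}.$$

The supremum of the left-hand side over all normalizations is $\sqrt{\mathrm{SDP}(A)}$, which proves the theorem. $\square$

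**2.4. Uncertainty coupled along a chain.**

THEOREM 2.4. *Every family of chain width at most $d$ satisfies $\theta\le(2d+1)\sqrt{\pi/2}$. Consequently, the level of conservativeness of* (1.1) *obeys* (1.4).

*Proof.* Assume (2.1). For a positive vector $\beta\in\mathbb R^K$, put

$$W=\sum_k\beta_k^2Q_k,\qquad P_{kl}=\beta_k\beta_l\,Q_k^{1/2}W^{-1}Q_l^{1/2}.$$

The block matrix $P=(P_{kl})$ is an orthogonal projector.

*Step I.* (The corners of $P$.) Fix $j$, and write $W=W_1+W_2$, where $W_1$ collects the terms with $k\le j$. The corner $(P_{kl})_{k>j\ge l}$ has the same rank as

$$W_2W^{-1}W_1=W_1-W_1W^{-1}W_1 .$$

The range of this matrix lies in the ranges of both $W_1$ and $W_2$, so its rank is at most $d$. The corner is also a submatrix of $P-\frac12I$, so its norm is at most $\frac12$. Its nuclear norm is thus at most $d/2$.

Let $M(\beta)$ be the symmetric nonnegative matrix with entries $\|P_{kl}\|$. Its diagonal entries are at most $1$, and so Lemma A.4 gives $\|M(\beta)\|\le2d+1$.

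*Step II.* (Choice of $\beta$.) Fix $\epsilon>0$, and let $\mathbf 1$ be the all-ones vector. The continuous map

$$\beta\mapsto\frac{M(\beta)\beta+\epsilon\mathbf 1}{\mathbf 1^T(M(\beta)\beta+\epsilon\mathbf 1)}$$

sends the positive part of the standard simplex into its compact convex subset on which all coordinates are at least $\epsilon/(\sqrt K(2d+1)+\epsilon K)$. By Brouwer's theorem it has a fixed point, so that $M(\beta)\beta+\epsilon\mathbf 1=\kappa\beta$ for some $\kappa$. Taking the inner product with $\beta$ and using $\|\beta\|^2\ge1/K$, we get $\kappa\le2d+1+\epsilon K$.

*Step III.* (Rounding.) By Lemma A.1, choose $h_l$ with $\|h_l\|\le\sqrt{\pi/2}$ and $\mathbb Eh_lg^T=Q_l^{1/2}$. Put $f=W^{-1}\sum_l\beta_l^2Q_l^{1/2}h_l$. Then $\mathbb Efg^T=I$, and

$$\|Q_k^{1/2}f\|=\frac1{\beta_k}\Big\|\sum_l\beta_lP_{kl}h_l\Big\|\le\kappa\sqrt{\pi/2}.$$

Thus (2.2) holds with $\vartheta=\kappa\sqrt{\pi/2}$. It remains to let $\epsilon\to0$. $\square$

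**2.5. A lower bound.** The following example is of the standard kind; compare [12].

PROPOSITION 2.5. *Let $d\ge1$, $K\ge5$, and $L=\min\{d,\lfloor\log_5K\rfloor\}$. There are a family of $K$ ellipsoids, of width and chain width at most $d$, and a constraint* (UQC) *for which $\rho^*\ge\frac78\sqrt L$.*

*Proof.* Let $Q_k=q_kq_k^T$, where the unit vectors $q_k$, with repetitions allowed, form a $\frac12$-net of the unit sphere of $\mathbb R^L$. Both widths are at most $L$, and $\|y\|\le8/7$ on $V$. Consider the constraint $\|x_1y\|^2\le x_2$. The point $(1,(8\rho/7)^2)$ lies in $\mathcal X_\rho$. For $x_1=1$, the LMI (1.1) requires $\sum_k\lambda_kQ_k\succeq I$, and taking traces gives $x_2\ge\sum_k\lambda_k\ge L$. $\square$

Combining this with Theorem 2.3 and the bound $O(\sqrt{\ln K})$ of [2], we obtain the following.

COROLLARY 2.6. *Let $K\ge5$ and $d\ge\max\{1,\ln\ln K\}$. Over all families of $K$ ellipsoids of width at most $d$ and all constraints* (UQC), *the supremum of $\rho^*$ is within absolute constant factors of $\sqrt{\min\{d,\ln K\}}$.*

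We expect the restriction $d\ge\ln\ln K$ to be unnecessary, but we have not proved this.

CONJECTURE 2.7. *Every family of width at most $d$, $d\ge1$, satisfies $\theta=O(\sqrt d)$.*

## 3. Uncertain conic-quadratic constraints

Consider a constraint with sidewise uncertainty,

$$\|a[x]+A[x]y\|\le c[x]+b[x]^Ty'\qquad\forall\,y\in\rho V,\ \ \forall\,y'\in\rho V', \tag{3.1}$$

where $V'$ is a compact convex set containing the origin. The counterpart of [3] asks for $\tau$ and $\lambda\ge0$ such that

$$\tau\le\min_{y'\in V'}\big(c[x]+b[x]^Ty'\big),\qquad\begin{bmatrix}\tau-\sum_k\lambda_k&0&a[x]^T\\0&\sum_k\lambda_kQ_k&A[x]^T\\a[x]&A[x]&\tau I\end{bmatrix}\succeq0. \tag{3.2}$$

If $V'$ has a strictly feasible semidefinite representation, then the first condition is equivalent to an explicit system of LMIs [3, Theorem 3.1].

THEOREM 3.1. *The level of conservativeness of* (3.2) *is at most $1+\theta$. In particular, it obeys the bounds of Theorems 2.2 and 2.3 if the family $Q_1,\dots,Q_K$ has width at most $d$, and the bound of Theorem 2.4 if it has chain width at most $d$.*

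*Proof.* Let $x$ satisfy (3.1) with $\rho=1+\theta$, and put $\tau=\max_{y\in\rho V}\|a[x]+A[x]y\|$. Since $V'\subseteq\rho V'$, the first condition in (3.2) holds. If $\tau=0$, then $a[x]=0$ and $A[x]=0$, and we take $\lambda=0$.

If $\tau>0$, the proof of Lemma 2.1 gives a solution $\lambda'$ of (1.1) with $c=\tau^2$ and $b=0$. A congruence with $\operatorname{diag}(\tau^{-1/2},\tau^{-1/2}I,\tau^{1/2}I)$ turns that LMI into the one in (3.2), with $\lambda=\lambda'/\tau$. $\square$

## Appendix. The extension lemma and other tools

LEMMA A.1. *If $B$ is an $L\times L$ matrix with $\|B\|_F\le1$, then there is a random vector $h$ with $\|h\|\le\sqrt{\pi/2}$ and $\mathbb Ehg^T=B$.*

*Proof.* The attainable matrices $\mathbb Ehg^T$ form a compact convex set with support function $D\mapsto\sqrt{\pi/2}\,\mathbb E\|Dg\|$. If $D$ has singular values $s_i$ with $\sum_is_i^2=1$, then by concavity of the square root,

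$$\mathbb E\|Dg\|=\mathbb E\Big(\sum_is_i^2g_i^2\Big)^{1/2}\ge\sum_is_i^2\,\mathbb E|g_i|=\sqrt{2/\pi}.$$

Hence the set contains the Frobenius unit ball. $\square$

LEMMA A.2. *In any decomposition, $S_v\subseteq J_v$ for all $v$. If the vectors $z_v\in J_v$ satisfy* (2.3), *then there is a unique $f\in\mathbb R^L$ with $\Pi_{R_k}f=z_k$ for all $k$, and $f$ depends linearly on the $z_k$.*

*Proof.* The inclusion is clear for leaves. Let $v$ have children $v',v''$, and write $s\in S_v$ as $s'+s''$ with $s'\in R_{I_{v'}}$ and $s''\in R_{I_{v''}}$. Then $s'=s-s''\in R_{I_v^c}+R_{I_{v''}}$, so $s'\in S_{v'}$. Likewise $s''\in S_{v''}$.

We now construct, from the leaves upwards, a linear form on $R_{I_v}$ that agrees with $\langle z_w,\cdot\rangle$ on $J_w$ for every node $w$ of the subtree rooted at $v$. By (2.3), the forms already constructed for $v'$ and $v''$ agree with $\langle z_v,\cdot\rangle$ on $S_{v'}$ and $S_{v''}$, respectively. Hence they coincide on

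$$R_{I_{v'}}\cap R_{I_{v''}}\subseteq S_{v'}\cap S_{v''}.$$

They therefore have a common extension to $R_{I_v}$, which agrees with $\langle z_v,\cdot\rangle$ on $J_v$. At the root we obtain $f$. Uniqueness and linearity hold because the $R_k$ span $\mathbb R^L$. $\square$

The next lemma is a version of the usual balancing of tree decompositions [5].

LEMMA A.3. *A family of width at most $d$ has a decomposition of width at most $4d$ with at most $7\ln2K$ internal nodes on each path from the root to a leaf.*

*Proof.* Start from a decomposition of width at most $d$. It has $2K-1$ nodes, each of degree at most three. Call a connected set of its nodes a *piece*. We split pieces recursively by deleting an edge, starting from the whole tree and stopping at single nodes.

If at most three edges leave the piece, we delete an edge such that each part has at most $3/4$ of the nodes of the piece. The edge from a centroid to its largest branch has this property. At most four edges leave each part.

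If four edges leave the piece, then the smallest subtree containing them has exactly two nodes of degree three. We delete an edge between these two nodes. Three edges then leave each part.

Every split of the second kind directly follows one of the first kind. The depth of the recursion is therefore at most $2\log_{4/3}(2K)\le7\ln2K$.

The function $\dim S(I)=\dim R_I+\dim R_{I^c}-L$ is nonnegative, submodular, and invariant under complementation. The indices outside a piece form a disjoint union of at most four sets, each cut off by one edge of the original tree. Hence the set $I$ of indices in a piece satisfies $\dim S(I)\le4d$. Discarding the pieces that contain no index and suppressing nodes with one child, we obtain the required decomposition. $\square$

The following inequality is a time-varying form of the bound on the $\ell_1$-norm of an impulse response by its Hankel singular values [7, 10].

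LEMMA A.4. *Let $P=(P_{kl})$ be a block matrix all of whose corners $(P_{kl})_{k>j\ge l}$ have nuclear norm at most $\delta$. Then for every nonnegative unit vector $\alpha$,*

$$\sum_{k>l}\|P_{kl}\|\,\alpha_k\alpha_l\le2\delta .$$

*Proof.* We may assume $\alpha>0$. Divide $[0,1]$ into consecutive intervals $\Delta_k$ of lengths $\alpha_k^2$. For $s\in[0,2]$, put

$$N^s_{kl}=\frac{|\Delta_k\cap(s-\Delta_l)|}{\alpha_k\alpha_l}.$$

The matrix $N^s$ is a compression of the reflection $\phi(\cdot)\mapsto\phi(s-\cdot)$ of $L_2(\mathbb R)$, so $\|N^s\|\le1$. Moreover, $\int_0^2N^s_{kl}\,ds=\alpha_k\alpha_l$.

Let $s/2$ be an interior point of $\Delta_j$. Every pair $k>l$ with $N^s_{kl}>0$ satisfies $k\ge j\ge l$. The interval $s-\Delta_j$ protrudes from $\Delta_j$ on at most one side, so such pairs with $k=j$ and such pairs with $l=j$ cannot both occur. Hence all these pairs lie in one corner.

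Choose matrices $U_{kl}$ of norm one with $\operatorname{Tr}U_{kl}^TP_{kl}=\|P_{kl}\|$. The block matrix $(N^s_{kl}U_{kl})$ has norm at most $\|N^s\|\le1$. Pairing its corner with that of $P$ gives $\sum_{k>l}\|P_{kl}\|N^s_{kl}\le\delta$. Now integrate over $s$. $\square$

LEMMA A.5 (extension lemma). *There is an absolute constant $C_0$ with the following property. Let $n\ge1$ and $\gamma=(2n)^{-C_0n}$, and define admissibility by* (2.4). *If $S\subseteq J\subseteq\mathbb R^L$, $\dim J\le n$, and $\xi$ is admissible on $S$, then $\xi=\Pi_Sz$ for some $z$ admissible on $J$.*

*Proof.* By induction, we may assume that $J=S\oplus\mathbb Re$ for a unit vector $e\perp S$. We take $C_0\ge6$, so that $\gamma<1/32$. The letter $C$ denotes absolute constants, independent of $C_0$, which may change from line to line. Let $\xi=\sum_iu_i^0$ be a representation as in (2.4).

*Step I.* (A convex program.) Let $\mathcal D$ be the convex set of sequences $u=(u_i)$ of random vectors in $J$ such that

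$$\|u_i\|\le r_i\ \ \forall i,\qquad\Pi_S\sum_iu_i=\xi,\qquad\sum_iw_i\,\mathbb E\|u_i\|^2<\infty .$$

Only the sum $\xi$ is prescribed, and the individual terms $\Pi_Su_i$ are free to change. Writing $z=\sum_iu_i$, consider the problem

$$\min_{t,\ u\in\mathcal D}\Big\{t:\ \sum_iw_i\,\mathbb Eu_iu_i^T\preceq tI_J,\quad\mathbb E\langle e,z\rangle g=\gamma e\Big\}. \tag{A.1}$$

Every feasible $z$ satisfies $\Pi_Sz=\xi$ and $\mathbb Ezg^T=\gamma\Pi_J$. So it suffices to show that (A.1) is solvable with optimal value at most $1/(8n)$.

Since $\mathbb E\|u_0^0\|^2\le1/8$, the event $\Omega=\{\|u_0^0\|\le1/2\}$ has probability at least $1/2$. Add $he$ to $u_0^0$, where $h$ is a random variable with $|h|\le1/2$ that vanishes outside $\Omega$. The new sequence lies in $\mathcal D$ and satisfies the matrix inequality with $t=1$. The vectors $\mathbb Ehg$ so obtained form a compact convex set. Its support function at a unit vector $\nu$ is

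$$\tfrac12\,\mathbb E\big[|\langle\nu,g\rangle|\mathbf 1_\Omega\big]\ge\tfrac1{32},$$

because $\Pr(|\langle\nu,g\rangle|\le1/4)\le1/4$. Thus $\gamma e$ is an interior point of this set.

The feasible points of (A.1) with $t\le1$ therefore form a nonempty closed bounded convex set, for the Hilbert norm $(t^2+\sum_iw_i\mathbb E\|u_i\|^2)^{1/2}$. By weak compactness there is an optimal solution $(t,u)$, and $t\le1$. Suppose, for a contradiction, that

$$t>\frac1{8n}. \tag{A.2}$$

*Step II.* (Optimality conditions.) By the interiority just proved, and because $t$ can be increased freely, the two finite-dimensional constraints in (A.1) have Lagrange multipliers. These are an operator $\Lambda\succeq0$ on $J$ with $\operatorname{Tr}\Lambda=1$ and a vector $\nu\in\mathbb R^L$. They satisfy

$$\Big(\sum_iw_i\,\mathbb Eu_iu_i^T\Big)\Lambda=t\Lambda, \tag{A.3}$$

and $u$ minimizes over $\mathcal D$ the expectation of

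$$\sum_iw_i\,u_i^T\Lambda u_i-2\langle\nu,g\rangle\langle e,z\rangle. \tag{A.4}$$

For almost every $g$, the sequence $u(g)$ minimizes (A.4) among all sequences in $J$ with $\|u_i\|\le r_i$, $\sum_iw_i\|u_i\|^2<\infty$, and $\Pi_S\sum_iu_i=\xi(g)$. Otherwise a measurable selection of better sequences, used on a set of positive probability where their weighted norms are bounded, would lower the expectation.

Since $w_ir_i^2\to\infty$, almost surely $\|u_i\|<r_i$ for all large $i$. Hence $\|\xi\|<\sum_ir_i$, and $\xi$ is an interior point, relative to $S$, of the set of attainable values of $\Pi_S\sum_iu_i$. The pointwise equality constraint thus has a multiplier in $S$. Adding $\langle\nu,g\rangle e$ to it, we get a vector $v\in J$ with $\langle e,v\rangle=\langle\nu,g\rangle$ such that each $u_i$ minimizes $w_iu^T\Lambda u-2\langle v,u\rangle$ over the ball $\|u\|\le r_i$ of $J$. Consequently,

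$$w_i\Lambda u_i+\mu_iu_i=v,\qquad\mu_i\ge0,\qquad\mu_i=0\ \text{ if }\|u_i\|<r_i. \tag{A.5}$$

For large $i$ this reads $v=w_i\Lambda u_i$. So $v$ is measurable and lies in the range $U$ of $\Lambda$.

If $\Lambda e=0$, then $\langle\nu,g\rangle=\langle e,v\rangle=0$ almost surely, and so $\nu=0$. Comparing $u$ with $u^0$ in (A.4) and using (A.3) then gives $t\le1/(8n)$, contrary to (A.2). Hence $\Lambda e\ne0$.

Let $N$ be the inverse of $\Lambda$ on $U$, and put

$$\zeta=Nv,\qquad p_i=\Pi_Uu_i,\qquad Y=\sum_iw_ip_ip_i^T,\qquad q=\frac{\Lambda e}{\|\Lambda e\|},\qquad\hat\nu=\frac{\nu}{\|\Lambda e\|}.$$

By (A.3) and the identity $\langle e,v\rangle=\langle\nu,g\rangle$,

$$\mathbb EY=tI_U,\qquad\langle q,\zeta\rangle=\langle\hat\nu,g\rangle. \tag{A.6}$$

Moreover, (A.5) gives

$$\zeta=w_ip_i+\mu_iNp_i,\qquad\|p_i\|=r_i\min\{1,\,2^{-i}\|\zeta\|\}. \tag{A.7}$$

To check the second relation, recall that $w_ir_i=2^i$. If $\mu_i=0$, then $p_i=\zeta/w_i$, and so $\|\zeta\|\le2^i$. If $\mu_i>0$, then (A.5) shows that $u_i\in U$. In that case $\|p_i\|=r_i$ and $\|\zeta\|\ge w_ir_i=2^i$.

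*Step III.* (Pointwise estimates.) Let $m=m(g)$ be the least nonnegative integer with $\|\zeta\|\le2^m$. By (A.7),

$$\operatorname{Tr}Y\ge w_m\|p_m\|^2=\|\zeta\|\,\|p_m\| .$$

If $m\ge1$, then $\|p_m\|\ge r_m/2$, and

$$\operatorname{Tr}Y\ge2^{m-2}r_m\ge2^{m/2}/C. \tag{A.8}$$

Thus $\|\zeta\|\le1+C(\operatorname{Tr}Y)^2$ in all cases. Since $\mathbb E\operatorname{Tr}Y\le n$, we have $\|\zeta\|\le Cn^2$ with probability at least $1/2$. By (A.6), the same is true of $|\langle\hat\nu,g\rangle|$. As $\langle\hat\nu,g\rangle$ is Gaussian, it follows that

$$\|\hat\nu\|\le Cn^2. \tag{A.9}$$

Fix an integer $\ell\ge1$, and split the indices $i\ge0$ at $m-\ell$:

$$z'=\sum_{i\ge m-\ell}p_i,\qquad Y'=\sum_{i<m-\ell}w_ip_ip_i^T .$$

By (A.7), $\sum_{i\ge m}\|p_i\|\le2\|p_m\|$. For $1\le j\le m$ we have

$$\|p_{m-j}\|=r_{m-j}\le(j+1)^2r_m\le2(j+1)^2\|p_m\| .$$

Together with (A.8), these inequalities yield

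$$\|\zeta\|\,\|z'\|\le2(\ell+1)^3\operatorname{Tr}Y,\qquad\operatorname{Tr}Y'\le4\operatorname{Tr}Y\sum_{j>\ell}2^{-j}(j+1)^2\le C2^{-\ell/2}\operatorname{Tr}Y. \tag{A.10}$$

Finally, $\|z'-\Pi_Uz\|\le2$, and $z'=\Pi_Uz$ unless $m>\ell$. By (A.8) and Markov's inequality,

$$\Pr(m>\ell)\le Cn2^{-\ell/2}. \tag{A.11}$$

*Step IV.* (A determinant.) Consider the operator

$$Z=\mathbb E\big[\zeta z'^T+Y'\big]$$

on $U$. We estimate $\|Z^Tq\|$ from below and from above.

By (A.6) and (A.7),

$$Z=tI_U+NH,\qquad H=\mathbb E\sum_{i\ge m-\ell}\mu_ip_ip_i^T\succeq0 ,$$

where the last expectation is finite by (A.10). The product $NH$ is similar to $N^{1/2}HN^{1/2}$, so its eigenvalues are real and nonnegative. Hence $\det Z\ge t^{\dim U}$. On the other hand, (A.10) and $Y'\preceq Y$ give $\|Z\|\le3n(\ell+1)^3t$. The determinant is the product of the singular values, so by (A.2),

$$\|Z^Tq\|\ge\frac1{8n}\big(3n(\ell+1)^3\big)^{-n}. \tag{A.12}$$

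This bound does not depend on the conditioning of $\Lambda$.

For the upper bound, we use (A.6) and $\mathbb Ezg^T=\gamma\Pi_J$ to write

$$Z^Tq=\gamma\,\Pi_U\hat\nu+\mathbb E\big[\langle\hat\nu,g\rangle(z'-\Pi_Uz)\big]+\mathbb EY'q .$$

By (A.9)–(A.11) and the Cauchy–Schwarz inequality,

$$\|Z^Tq\|\le\gamma\|\hat\nu\|+2\|\hat\nu\|\sqrt{\Pr(m>\ell)}+Cn2^{-\ell/2}\le Cn^3\big(\gamma+2^{-\ell/4}\big). \tag{A.13}$$

Take $\ell=C_1n^2$, where $C_1$ is a sufficiently large absolute integer. Then $Cn^32^{-\ell/4}$ is less than half of the right-hand side of (A.12), for every $n\ge1$. With this $\ell$, that right-hand side is at least $(2n)^{-C_2n}$ for an absolute constant $C_2$. If $C_0$ is large enough, then $Cn^3\gamma$ is also less than half of it, and (A.13) contradicts (A.12). Thus (A.2) is false, and the lemma is proved. $\square$
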